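\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Dn}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\two}{\mathbf{2}}

\begin{document}

\title{Universal Switch Sets for Stochastic Relay Circuits with Partially Ordered States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the states of a relay are totally ordered, one type of random switch is enough to approximate every probability distribution. Lee and Bruck, who proved this, also considered states that form a lattice, and found distributions on a four-element lattice that series-parallel circuits cannot build exactly. This raises a question about the states themselves: on which lattices can finitely many types of switch approximate every distribution?

We give two classifications. For series-parallel circuits on an arbitrary finite lattice, the answer is exactly the chains. For relay circuits with diodes on a finite distributive lattice, the answer is described by five forbidden subposets of the join-irreducible elements. It includes all Boolean lattices and all products of two chains, but not the product of chains with $3$, $3$ and $2$ states. The second classification is unchanged if each switch may be read any number of times. Diodes are used only for products of two chains, where we leave open whether they are needed.
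\end{abstract}

\section{Introduction}

\subsection{Motivation}
The state of a multivalued relay can be read as the time at which it opens. Series and parallel connections then take the minimum and the maximum of these times. If each relay carries several channels, its state is a vector of times, and such vectors are only partially ordered. Generating a distribution now means generating a \emph{joint} distribution, although no channel can observe another. All dependence between the channels has to come from the random switches. We ask when a finite stock of switch types can supply every kind of dependence.

\subsection{Earlier Work on Generating Distributions}
Wilhelm and Bruck \cite{WB} realized every probability $a/2^n$ with fair two-state switches, and Zhou, Loh and Bruck \cite{ZLB} studied approximation with other switch sets. Lee and Bruck \cite{LB} moved to a chain of states. They realized every distribution with denominator $2^n$ by a series-parallel circuit of deterministic switches and fair switches on the two extreme states. Yashunsky investigated which initial distributions allow approximation on a chain \cite{Y20}, and gave sufficient conditions for approximation by other systems of operations \cite{Y18}.

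The closest result for partial orders is in \cite[Section VIII]{LB}. On the lattice $\{00,01,10,11\}$, a series-parallel circuit realizes $(0,1-p,p,0)$, $0<p<1$, only if this distribution is already in the switch set. That theorem concerns one lattice, exact realization, and series-parallel wiring. We know of no earlier classification of the lattices. We will see that the obstruction extends to every non-chain and survives approximation, but that other wirings remove it on some lattices.

\subsection{Lattice-Valued Relays}
Let $L$ be a finite lattice with least element $0$ and greatest element $1$. A \emph{switch} is a random element of $L$, and distinct switches are independent. A \emph{coin} is a switch with at most two possible states, which need not be comparable. We consider four kinds of circuit.
\begin{itemize}
\item An \emph{sp circuit} is a formula in $\wedge$ (series) and $\vee$ (parallel) in which each switch occurs once.
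\item A \emph{relay circuit} is an undirected graph with a switch on each edge and two terminals joined by at least one path. Its state is the join, over all paths from the first terminal to the second, of the meet along the path.
\item A \emph{diode circuit} is defined in the same way, except that some deterministic switches, the diodes, can be crossed in one direction only.
\item A \emph{gate circuit} is any formula in $\wedge$ and $\vee$. A switch may occur many times, with the same state at each occurrence.
\end{itemize}
We use the last three only when $L$ is distributive. Each kind is then a special case of the next.

\subsection{Universal Switch Sets}
A circuit \emph{realizes} the distribution of its state. A \emph{switch set} $\mathbf S$ is a set of distributions on $L$. A circuit over $\mathbf S$ may use any number of switches with these distributions, and any deterministic switches. We say that $\mathbf S$ \emph{approximates} $v$ if $v$ is a limit of realized distributions in the total variation distance $\|\cdot\|$. It is \emph{universal}, for a given kind of circuit, if it approximates every distribution on $L$.

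Our results are as follows.
\begin{enumerate}
\item A finite lattice has a finite universal switch set for sp circuits if and only if it is a chain (Section II).
\item Fair coins are universal for relay circuits on a family of lattices that includes all Boolean lattices (Section III).
\item Fair coins are universal for diode circuits on every product of two finite chains (Section IV).
\item On two small distributive lattices, no finite switch set is universal even for gate circuits (Section V).
\item For diode circuits and for gate circuits, these constructions and obstructions decide every finite distributive lattice (Section VI).
\end{enumerate}

\section{Series-Parallel Circuits}

\begin{theorem}[Series-Parallel Classification]\label{thm:sp}
A finite lattice $L$ has a finite universal switch set for sp circuits if and only if it is a chain. If $L$ is not a chain, there is a set $T\subseteq L$ with $|T|\ge2$ such that sp circuits over any finite $\mathbf S$ approximate at most $|\mathbf S|$ distributions with support $T$.
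\end{theorem}

We first find a support that cannot be factored, and then show that approximate factorizations do not help. The \emph{incomparability graph} joins two states when they are incomparable. For sets of states, write $X\wedge Y=\{x\wedge y:x\in X,\ y\in Y\}$, and similarly for $\vee$.

\begin{lemma}[An Indecomposable Support]\label{lem:rigid}
Suppose that $L\setminus\{0,1\}$ has at least two elements and a connected incomparability graph. Then there is $T\subseteq L$, $|T|\ge 2$, such that $X\wedge Y=T$ forces $X$ or $Y$ to be $\{1\}$, and $X\vee Y=T$ forces $X$ or $Y$ to be $\{0\}$.
\end{lemma}
\begin{IEEEproof}
Our choice of $T$ is symmetric under order reversal, so we treat only $X\wedge Y=T$.

\emph{Case 1: some atom $p$ and coatom $c$ are incomparable.} Take $T=\{p,c\}$. Since $c$ is a coatom, it belongs to one of the two sets, say $X$. Every $y\in Y$ satisfies $c\wedge y=c$, so $Y\subseteq\{c,1\}$. The state $p$ can then arise only as $p\wedge1$, so $p\in X$. As $p\wedge c=0\notin T$, we get $Y=\{1\}$.

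\emph{Case 2: every atom is comparable with every coatom.} No element is both an atom and a coatom, since it would be incomparable with a coatom above any other element of $L\setminus\{0,1\}$. Let $s_0,\dots,s_k$ be a shortest path in the incomparability graph from the set of atoms to the set of coatoms. Then $k\ge2$. Take $T=\{s_0,\dots,s_k\}$.

By minimality, every atom is strictly below $s_j$ for $j\ge2$. Moreover $s_i<s_j$ whenever $j\ge i+2$, by induction on $i$: the two are comparable by minimality, and $s_i>s_j$ would give $s_i>s_{i-1}$. Let $s_{-1}$ be an atom below $s_1$. It differs from $s_0$. Thus, allowing $i=-1$ and $j=0$,
\begin{equation}\label{eq:path}
s_i\le s_j\ \text{ for } j\ge i+2,\qquad s_{j-1}\not\le s_j .
\end{equation}

For $1\le i\le k$, call a state an \emph{$i$-witness} if it is above $s_i$ but not above $s_{i-1}$. Writing $s_i$ as a meet shows that $X$ or $Y$ contains an $i$-witness $x_i$. For $y$ in the other of the two sets,
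\begin{equation}\label{eq:wit}
y\ge s_{-1},\dots,s_{i-2}\quad\Longrightarrow\quad y\ge s_i .
\end{equation}
Indeed, let $x_i\wedge y=s_j$. This state is above $s_{-1},\dots,s_{i-2}$, so $j\ge i$ by (\ref{eq:path}). It is not above $s_{i-1}$, so $j=i$.

An $(i+1)$-witness satisfies the hypothesis of (\ref{eq:wit}) but not its conclusion. Hence $x_1,\dots,x_k$ all lie in the same set, say $X$. Let $y\in Y$. The only member of $T$ not above $s_0$ is $s_1$, so $x_1\wedge y=s_1$ and $y\ge s_1\ge s_{-1}$. Next, $x_2\wedge y$ is above $s_{-1}$ and not above $s_1$, so it is $s_2$, and $y\ge s_2\ge s_0$. Now (\ref{eq:wit}) gives $y\ge s_i$ for all $i$. In particular $y\ge s_{k-1}\vee s_k=1$.
\end{IEEEproof}

\begin{lemma}[Stability]\label{lem:stable}
Let $L$ and $T$ be as in Lemma \ref{lem:rigid}, let $v$ have support $T$, and put $\mu=\min_{s\in T}v(s)$. For all sufficiently small $\delta$, every sp circuit whose distribution is within $\delta$ of $v$ contains a switch whose distribution is within $(1+2/\mu)\delta$ of $v$.
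\end{lemma}
\begin{IEEEproof}
For distributions $x,y$, let $x\wedge y$ be the distribution of their series composition. There is $\rho\in(0,\mu/8]$ such that
\[
\|x\wedge y-v\|\le\rho\ \Longrightarrow\ \max(x(1),y(1))\ge1-\mu/8,
\]
and dually for $\vee$. Otherwise compactness would give a limiting pair whose supports contradict Lemma \ref{lem:rigid}.

Write $d(x)=x(L\setminus T)$. Suppose that $z=x\wedge y$ is within $\rho$ of $v$, with $\theta=1-y(1)\le\mu/8$. Then $\|z-x\|\le\theta$, so $d(x)\le\mu/4$ and $x(s)\ge3\mu/4$ for $s\in T$. For each $t\ne1$ there is $s\in T$ with $s\wedge t\notin T$, since otherwise $T\wedge\{1,t\}=T$. Therefore
\[
d(z)\ge(1-\theta)d(x)+\tfrac34\mu\theta\ge d(x)+\tfrac12\mu\theta ,
\]
which gives
\begin{equation}\label{eq:tel}
\|z-x\|\le\tfrac2\mu\,\bigl(d(z)-d(x)\bigr).
\end{equation}
The same holds for one part of a parallel composition within $\rho$ of $v$.

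Let $(1+2/\mu)\delta\le\rho$. Start from the whole circuit and repeatedly pass to a part satisfying (\ref{eq:tel}). The bounds telescope, so the total distance traveled never exceeds $2\delta/\mu$. We thus stay within $\rho$ of $v$ and can continue until we reach a single switch.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:sp}]
Chains are covered by the construction of Lee and Bruck quoted above \cite[Section IV]{LB}. If $L$ is not a chain, its incomparability graph has a component $K$ with at least two elements. Put $o=\bigwedge K$ and $u=\bigvee K$. Neither lies in $K$. A state outside $K$ is comparable with all of $K$, so by connectivity it is either at least $u$ or at most $o$. Send these states to $u$ and $o$ respectively, and fix $K$. This defines a lattice homomorphism $\pi$ onto $K\cup\{o,u\}$, and Lemma \ref{lem:rigid} gives a set $T$ in that lattice.

Suppose that $\mathbf S$ approximates a distribution $v$ with support $T$. Apply $\pi$ to every switch of the approximating circuits. By Lemma \ref{lem:stable} and finiteness, $v$ is the image under $\pi$ of a member of $\mathbf S$.
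\end{IEEEproof}

\section{Realizing Distributions with Bridges}

From now on $L$ is distributive. By Birkhoff's theorem, $L$ is the lattice $\Dn(J)$ of down-sets of its poset $J$ of join-irreducible elements, under intersection and union. Each $j\in J$ behaves as a two-state channel: it belongs to the state of a circuit exactly when the switches whose states contain $j$ connect the terminals. In particular, an undirected switch may be replaced by a relay circuit with the same distribution.

For a set $T$ of at least two states, let $J_T=(\bigcup T)\setminus(\bigcap T)$. Call $s\in T$ a \emph{corner} of $T$ if there is no pair $j<j'$ in $J_T$ with $j\in s$ and $j'\notin s$. This condition ensures that
\[
\bar s=\Bigl(\bigcap T\Bigr)\cup(J_T\setminus s)
\]
is a down-set, although it need not belong to $T$.

\begin{lemma}[Bridge Construction]\label{lem:bridge}
Let $s$ be a corner of $T$, let $Z$ be a switch with states in $T$, and let $C$ be a coin with states $s,\bar s$. There is a five-switch relay circuit whose state is $s$ when $C=s$ and $Z$ when $C=\bar s$.
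\end{lemma}
\begin{IEEEproof}
Take terminals $\alpha,\beta$ and two more vertices $u,w$. Put $Z$ on $\alpha u$ and $C$ on $w\beta$. Put the deterministic state $\bar s$ on $uw$, and $s$ on both $\alpha w$ and $u\beta$.

For $j\in s\setminus\bar s$, the switches $Z$ and $C$ are in parallel. For $j\in\bar s\setminus s$, they are in series. In both cases channel $j$ agrees with $s$ if $C=s$, and with $Z$ if $C=\bar s$. Channels in $\bigcap T$ are always closed, and those outside $\bigcup T$ are always open.
\end{IEEEproof}

The bridge mixes a corner into a distribution in any proportion. Induction on the size of the support gives the following.

\begin{corollary}\label{cor:peel}
If every subset of $T$ with at least two elements has a corner, then every distribution on $T$ is realized by a relay circuit of coins.
\end{corollary}

Let $\mathbf F$ be the finite switch set of \emph{fair coins}, one for each pair of states.

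\begin{corollary}\label{cor:fair}
Every coin with probabilities of the form $a/2^n$ is realized by a relay circuit over $\mathbf F$ with at most $n$ fair coins.
\end{corollary}
\begin{IEEEproof}
Both members of a pair $\{s,t\}$ are corners, with $\bar s=t$ and $\bar t=s$. A bridge with a fair coin therefore changes the probability $p$ of $s$ to either $(1+p)/2$ or $p/2$, as we choose. Follow the binary expansion of the target.
\end{IEEEproof}

Thus bridges realize the distributions $(0,1-p,p,0)$ of \cite{LB} for all dyadic $p$. The distribution of a fixed circuit is continuous in the biases of its coins. So, to prove that $\mathbf F$ is universal, it suffices to realize every distribution using coins of arbitrary bias.

Call $J$ a \emph{threshold poset} if each nonempty induced subposet has an isolated element, a greatest element or a least element. Equivalently, $\Dn(J)$ is built from the one-element lattice by repeatedly taking the product with $\{0,1\}$, adding a new top, or adding a new bottom. Chains and Boolean lattices arise in this way.

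\begin{theorem}[Threshold Posets]\label{thm:thr}
If $J$ is a threshold poset, every distribution on $\Dn(J)$ is realized by a relay circuit of coins. Hence $\mathbf F$ is universal for relay circuits on $\Dn(J)$.
\end{theorem}
\begin{IEEEproof}
By Corollary \ref{cor:peel}, it suffices to find a corner of each $T$. Let $K$ be the set of non-isolated elements of the poset $J_T$. If $K$ is empty, every member of $T$ is a corner. Otherwise $K$ has a greatest or a least element $j$. In the first case choose $s\in T$ containing $j$, so that $K\subseteq s$. In the second choose $s\in T$ omitting $j$, so that $K\cap s=\emptyset$. Either choice is a corner.
\end{IEEEproof}

\section{Realizing Distributions on Grids}

A \emph{grid} is a lattice $\{0,\dots,m\}\times\{0,\dots,n\}$. Write $s=(X(s),Y(s))$ for its states. A support may now have no corner, as $\{(0,1),(1,0),(1,2),(2,1)\}$ shows. We instead cut the unit square into rectangles whose areas are the desired probabilities. This extends the block-interval picture of \cite{LB} to two dimensions.

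The side lengths below come from the entropy splitting argument of Csisz\'ar et al.\ \cite{CKLMS}, and the positions from the sequence-pair packing of Murata et al.\ \cite{MFNK}. For related tilings with prescribed areas, see \cite{EMSV}.

\begin{lemma}[Tiling]\label{lem:tile}
Let $v$ be a distribution on a grid, with support $T$, and let $U,W$ be independent and uniform on $[0,1)$. There are numbers $u_s,w_s,w'_s\in[0,1]$, $s\in T$, such that
\begin{align*}
X^*&=\max\{X(s): U\ge u_s,\ W\ge w_s\},\\
Y^*&=\max\{Y(s): U\ge u_s,\ W< w'_s\}
\end{align*}
are defined almost surely and have joint distribution $v$.
\end{lemma}
\begin{IEEEproof}
Sort $T$ by $X$ and by $Y$, breaking ties arbitrarily, to get linear orders $<_1$ and $<_2$. When $s<_1t$, write $s\prec t$ if $s<_2t$, and $s\lhd t$ otherwise. These are two partial orders, and each pair of distinct states is comparable in exactly one of them.

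Let $P$ be the polytope of nonnegative vectors $h$ on $T$ whose sum along every $\prec$-chain is at most $1$. Choose $h\in P$ maximizing $\sum_s v(s)\log h_s$. Its entries are positive, and we put $g_s=v(s)/h_s$. Differentiating toward any $h'\in P$ gives
\[
\sum_s g_sh'_s\le\sum_s g_sh_s=1 .
\]
The indicator vector of a $\lhd$-chain belongs to $P$. So $g$ sums to at most $1$ along every $\lhd$-chain.

Let $u_s$ be the largest sum of $h$ along a $\prec$-chain strictly preceding $s$. Let $w_s$ be the largest sum of $g$ along a $\lhd$-chain strictly preceding $s$, and put $w'_s=w_s+g_s$. Then
\[
s\prec t\Rightarrow u_s+h_s\le u_t,\qquad s\lhd t\Rightarrow w'_s\le w_t .
\]
The rectangles $R_s=[u_s,u_s+h_s)\times[w_s,w'_s)$ are therefore disjoint. They lie in the unit square, and their areas $v(s)$ sum to $1$.

Suppose $(U,W)\in R_t$. Then $t$ takes part in both maxima. If $t<_1s$, then $t\prec s$ or $t\lhd s$, so $U<u_s$ or $W<w_s$. Hence $X^*=X(t)$. If $t<_2s$, then $t\prec s$ or $s\lhd t$, so $U<u_s$ or $W\ge w'_s$. Hence $Y^*=Y(t)$.
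\end{IEEEproof}

\begin{theorem}[Grids]\label{thm:grid}
Every distribution on a grid is realized by a diode circuit of coins. Hence $\mathbf F$ is universal for diode circuits on a grid.
\end{theorem}
\begin{IEEEproof}
Let $0=t_0<\dots<t_K=1$ include all the numbers from Lemma \ref{lem:tile}. For $1\le i\le K$, take independent bits $A_i,B_i$, each equal to $1$ with probability $(1-t_i)/(1-t_{i-1})$. We can couple them with $U,W$ so that $U\ge t_k$ exactly when $A_1=\dots=A_k=1$, and likewise for $W$ and the $B_i$.

The terminals are $\alpha_0$ and $\gamma_0$. For each $i$, use four undirected switches:
\begin{itemize}
\item on $\alpha_{i-1}\alpha_i$, a coin in state $(m,n)$ if $A_i=1$ and $(0,0)$ otherwise;
\item on $\gamma_i\beta_i$, a coin in state $(m,0)$ if $B_i=1$ and $(0,n)$ otherwise;
\item on $\beta_i\gamma_{i-1}$, the state $(m,0)$;
\item on $\beta_i\gamma_0$, the state $(0,n)$.
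\end{itemize}
For each $s\in T$, write $(u_s,w_s,w'_s)=(t_k,t_l,t_{l'})$. Add a diode in state $(X(s),0)$ from $\alpha_k$ to $\gamma_l$. Add diodes in state $(0,Y(s))$ from $\alpha_k$ to each of $\gamma_1,\dots,\gamma_{l'}$.

Every path from $\alpha_0$ to $\gamma_0$ crosses exactly one diode. In either coordinate, $\alpha_k$ is connected to $\alpha_0$ exactly when $U\ge t_k$. In the first coordinate, $\gamma_l$ is connected to $\gamma_0$ exactly when $W\ge t_l$. In the second, one of $\gamma_1,\dots,\gamma_{l'}$ is connected to $\gamma_0$ exactly when $W<t_{l'}$. The state of the circuit is thus $(X^*,Y^*)$.
\end{IEEEproof}

\section{Inexpressibility for Gate Circuits}

We now show that some lattices defeat every wiring. Let $Q_3$ be the poset on $\{p,q,a,b,c\}$ with relations $p<q$, $a<b$, $a<c$. Let $T_3\subseteq\Dn(Q_3)$ consist of
\[
s_1=\{p\},\quad s_2=\{a,b\},\quad s_3=\{p,q,a,c\}.
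\]
Let $Q_4$ be the poset on $\{a,b,c,d,e\}$ with relations $a<b$, $c<d$. Let $T_4\subseteq\Dn(Q_4)$ consist of
\begin{align*}
s_1&=\{c,e\},& s_2&=\{a,b,c,e\},\\
s_3&=\{a\},& s_4&=\{a,c,d\}.
\end{align*}

\begin{theorem}[Inexpressibility]\label{thm:no}
Let $r\in\{3,4\}$. Gate circuits over a finite switch set on $\Dn(Q_r)$ approximate only finitely many distributions with support $T_r$.
\end{theorem}

We first prove an inequality for circuits of coins, and then reduce arbitrary switches to coins.

\subsection{Circuits of Coins}
Represent the coins by independent bits $\xi_i$. Write $[j]$ for the event that the state of the circuit contains $j$, and $\neg[j]$ for its complement. Let $\sigma_i(j)$ be $1$, $-1$ or $0$ according as coin $i$ gains $j$, loses $j$, or does neither when $\xi_i$ goes from $0$ to $1$. The event $[j]$ is correspondingly nondecreasing, nonincreasing or constant in $\xi_i$. Since states are down-sets,
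\begin{equation}\label{eq:sign}
\sigma_i(j)\,\sigma_i(j')\ge0\quad\text{whenever } j<j'.
\end{equation}

We use Harris's inequality \cite{H}: two increasing events of independent bits are nonnegatively correlated.

\begin{lemma}[Separation]\label{lem:sep}
Let $D$ be a set of coins. Suppose that in each bit outside $D$, the events $G,H$ are both nondecreasing or both nonincreasing. Then some event $A$ depending only on $D$ satisfies
\[
\Pr(G\setminus A)+\Pr(H\cap A)\le\sqrt{\Pr(G\cap H)}.
\]
\end{lemma}
\begin{IEEEproof}
Let $g,h$ be the probabilities of $G,H$ given the bits in $D$, and take $A=\{g>h\}$. The left side is $\mathbb E\min(g,h)\le\sqrt{\mathbb E\,gh}$. Harris's inequality, applied conditionally, gives $\mathbb E\,gh\le\Pr(G\cap H)$.
\end{IEEEproof}

The next proof recombines independent copies of the coins. This is the inflation technique of Wolfe, Spekkens and Fritz \cite{WSF}. For $r=3$, the last step is a quantitative form of their Example 2.

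\begin{lemma}[Coin Inequality]\label{lem:coin}
Let $r\in\{3,4\}$, let $Z$ be the state of a gate circuit of coins on $\Dn(Q_r)$, and put $\delta=\Pr(Z\notin T_r)$. Then
\[
\prod_{k=1}^r\Pr(Z=s_k)\le1280\sqrt\delta .
\]
In particular, $\min_k\Pr(Z=s_k)\le6\,\delta^{1/8}$.
\end{lemma}
\begin{IEEEproof}
We will divide the coins into $r$ blocks and declare some bit vectors \emph{good}, the others having total probability at most $5\sqrt\delta$. Take independent copies $\xi^1,\dots,\xi^r$ of the bit vector. The \emph{hybrid} $\langle k_1\cdots k_r\rangle$ takes block $l$ from $\xi^{k_l}$, and has the same distribution as $\xi$. We will show that if $Z(\xi^k)=s_k$ for every $k$, then some hybrid is not good. A union bound over the $r^r\le256$ hybrids proves the lemma.

\emph{Case $r=3$.} Define
\begin{align*}
D_1&=\{i:\sigma_i(a)\ne0\},\\
D_2&=\{i:\sigma_i(b)\sigma_i(p)<0\},\\
D_3&=\{i:\sigma_i(c)\sigma_i(q)>0\}.
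\end{align*}
Let $A_1=\neg[a]$. Obtain $A_2$ and $A_3$ from Lemma \ref{lem:sep} with $(G,H,D)=([b],[p],D_2)$ and $([c],\neg[q],D_3)$. In both applications, $G\cap H$ implies $Z\notin T_3$. Each $A_k$ depends only on $D_k$. Call a vector good if $Z\in T_3$ and each $A_k$ holds exactly when $Z=s_k$. This fails with probability at most $\delta+2\sqrt\delta$.

No coin lies in all three $D_k$. If one did, its five signs would be nonzero, and (\ref{eq:sign}) and membership in $D_3$ would make them equal, contradicting membership in $D_2$. We can therefore choose the blocks so that $A_k$ does not depend on block $k$.

Suppose that $Z(\xi^k)=s_k$ for all $k$ and all hybrids are good. At $\langle211\rangle$, $A_1$ holds, so $A_2$ fails. At $\langle232\rangle$, $A_2$ holds, so $A_3$ fails. At $\langle331\rangle$, $A_3$ holds, so $A_1$ fails. Hence all three fail at $\langle231\rangle$, a contradiction.

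\emph{Case $r=4$.} Label the states of each coin so that $\sigma_i(e)\ge0$. Let $E$ be the set of coins with a negative sign at $a$ or $b$, and $E'$ the set with a negative sign at $c$ or $d$. By (\ref{eq:sign}), Lemma \ref{lem:sep} applies to each row below, where bars denote complements.
\[
\begin{array}{c|ccc}
 &G&H&D\\ \hline
A_1&\neg[e]&\neg[a]&E\\
A_2&\neg[e]&[b]&\overline{E}\\
A_3&[e]&\neg[c]&\overline{E'}\\
A_4&[e]&[d]&E'
\end{array}
\]
In each row, $G\cap H$ implies $Z\notin T_4$. Call a vector good if $Z\in T_4$ and it avoids $G\setminus A_k$ and $H\cap A_k$ in every row. This fails with probability at most $\delta+4\sqrt\delta$. At a good vector, $Z=s_k$ makes $A_k$ fail, and exactly one of $A_1\cap A_2$ and $A_3\cap A_4$ holds.

Take the blocks $E\setminus E'$, $E\cap E'$, $\overline{E\cup E'}$, $E'\setminus E$, in this order. Then $A_1,A_2,A_3,A_4$ depend only on the blocks $\{1,2\}$, $\{3,4\}$, $\{1,3\}$, $\{2,4\}$ respectively.

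Suppose that $Z(\xi^k)=s_k$ for all $k$ and all hybrids are good. At $\langle1132\rangle$, $A_1$ fails, so $A_3$ holds. At $\langle1422\rangle$, $A_2$ fails, so $A_4$ holds. At $\langle3432\rangle$, $A_3$ fails, so $A_2$ holds. At $\langle1434\rangle$, $A_4$ fails, so $A_1$ holds. Hence all four hold at $\langle1432\rangle$, a contradiction.
\end{IEEEproof}

\subsection{Arbitrary Switches}
A switch with more states may itself have support $T_r$. We show that a circuit whose distribution is close to one with this support is almost determined by a single switch. The combinatorial step is Yablonskii's lemma on functions of two essential variables \cite{Yab}, which we prove for completeness. A \emph{hook} in a matrix consists of an entry, a second entry in its row, and a third in its column.

\begin{lemma}\label{lem:hook}
A matrix with at least three values, a nonconstant row and a nonconstant column has a hook with three distinct values.
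\end{lemma}
\begin{IEEEproof}
Suppose not, and fix a nonconstant column. Let a nonconstant row cross it at the value $k$. Every value other than $k$ in the row equals every value other than $k$ in the column. So the column has exactly two values, and every nonconstant row uses only these. Every constant row meets the column, so it also uses one of them. The matrix then has only two values.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:no}]
Suppose that $\mathbf S$ approximates $v$, with support $T_r$, and put $\mu=\frac12\min_kv(s_k)$. Take a circuit with switches $\omega=(\omega_1,\dots,\omega_m)$ whose state $Z$ has distribution within $\delta\le\mu$ of $v$. Define $F(\omega)=Z$ if $Z\in T_r$, and $F(\omega)=s_1$ otherwise. The distribution of $F$ is also within $\delta$ of $v$, so each $s_k$ has probability at least $\mu$.

\emph{Part 1: Lemma \ref{lem:coin} extends to switches with at most $r-1$ states.} It suffices to realize each such switch by coins. Pairs have corners, so by Corollary \ref{cor:peel} we need only find a corner of each triple $T\subseteq\Dn(Q_4)$. If $a,b\in J_T$, then one member of $T$ omits $a$ and another contains $b$. So the pair $a<b$ prevents at most one member from being a corner. The same is true of $c<d$, and a corner remains.

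\emph{Part 2: hooks rarely have three values.} Fix $A\subseteq\{1,\dots,m\}$. Let $x^1,\dots,x^{r-1}$ be independent copies of $\omega$, and let $z$ agree with $x^1$ on $A$ and with $x^2$ elsewhere. Condition on the list $M$ of multisets $M_i=\{x^1_i,\dots,x^{r-1}_i\}$. Their orderings are independent and uniform. Thus each of the $r$ vectors $x^1,\dots,x^{r-1},z$ has the conditional distribution of independent switches uniform on the $M_i$.

Let $\delta(M)$ be the probability of $Z\notin T_r$ under this distribution, so that $\mathbb E\,\delta(M)\le\delta$. By Part 1, some value of $F$, determined by $M$, has conditional probability at most
\[
6\,\delta(M)^{1/8}+\delta(M)\le7\,\delta(M)^{1/8}.
\]
If $F$ takes $r$ distinct values on our $r$ vectors, one of them has this value. By Jensen's inequality, that happens with probability at most $28\,\delta^{1/8}$. For $r=4$, the vector $x^3$ is independent of $(x^1,x^2,z)$ and supplies any missing value with probability at least $\mu$. In both cases,
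\begin{equation}\label{eq:hook}
\Pr\bigl(F(x^1),F(x^2),F(z)\text{ distinct}\bigr)\le\gamma,
\end{equation}
where $\gamma=28\,\delta^{1/8}/\mu$.

\emph{Part 3: one side of every split has little influence.} Let $I(A)$ be the probability that $F$ changes when the switches in $A$ are resampled. Form a $6\times6$ matrix of values of $F$, with rows indexed by independent samples of the switches in $A$, and columns by independent samples of those in $\overline A$. Consider three events: entries $(1,1)$ and $(2,1)$ differ; entries $(3,2)$ and $(3,3)$ differ; and entries $(4,4),(5,5),(6,6)$ are $s_1,s_2,s_3$. They are independent, and together they imply the hypothesis of Lemma \ref{lem:hook}. Each of the $900$ hooks obeys (\ref{eq:hook}). Hence
\[
I(A)\,I(\overline A)\le\eta^2,\qquad \eta=30\sqrt{\gamma/\mu^3}.
\]

\emph{Part 4: one switch decides.} For small $\delta$ we have $\eta<\mu\le I(\{1,\dots,m\})$. Let $i$ be least with $I(\{1,\dots,i\})>\eta$. Then $I(\{1,\dots,i-1\})\le\eta$, and $I(\{i+1,\dots,m\})\le\eta$ by Part 3. So resampling every switch except $\omega_i$ changes $F$ with probability at most $2\eta$. Fixing the resampled states suitably gives a map $g:\Dn(Q_r)\to T_r$ with $\Pr(F\ne g(\omega_i))\le2\eta$.

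Thus $v$ is within $\delta+2\eta$ of the distribution of $g(\omega_i)$. The possible distributions of $g(\omega_i)$ form a finite set that depends only on $\mathbf S$. Letting $\delta\to0$ shows that $v$ belongs to this set.
\end{IEEEproof}

\section{Classification of Distributive Lattices}

Write $P+Q$ for the disjoint union of two posets, and $P\oplus Q$ for their \emph{ordinal sum}, in which all of $P$ lies below all of $Q$. Let $\one$ and $\two$ be the chains with one and two elements. Let $\mathsf V=\one\oplus(\one+\one)$, let $\Lambda$ be its reverse, and let $\mathsf B=(\one+\one)\oplus(\one+\one)$. Let $\mathsf N$ be the four-element poset with relations $p<c$, $a<c$, $a<b$.

\begin{theorem}[Distributive Classification]\label{thm:main}
For a finite poset $J$, the following are equivalent.
\begin{enumerate}
\item Fair coins are universal for diode circuits on $\Dn(J)$.
\item Some finite switch set is universal for gate circuits on $\Dn(J)$.
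\item $J$ has no induced subposet isomorphic to
\[
\mathsf N,\quad \two+\mathsf V,\quad \two+\Lambda,\quad \two+\two+\one,\quad \mathsf B+\one .
\]
\item $J$ is an ordinal sum of posets, each of which is a threshold poset or a disjoint union of two chains.
\end{enumerate}
If $J$ has no induced $\two+\two$, they are also equivalent to the universality of fair coins for relay circuits without diodes.
\end{theorem}
\begin{IEEEproof}
That (1) implies (2) is immediate.

\emph{(2) implies (3).} For an induced subposet $J'$, intersection with $J'$ is a lattice homomorphism from $\Dn(J)$ onto $\Dn(J')$. So (2) passes to $J'$, and it suffices to refute (2) for the five posets.

Theorem \ref{thm:no} does this for $Q_3=\two+\mathsf V$ and $Q_4=\two+\two+\one$. Exchanging $\wedge$ and $\vee$ handles $\two+\Lambda$. The theorem also applies to any sublattice of $\Dn(Q_r)$ containing $T_r$, because a circuit on the sublattice is a circuit on $\Dn(Q_r)$. The down-sets of $Q_3$ containing both or neither of $q,c$ form such a sublattice, isomorphic to $\Dn(\mathsf N)$. Adding the relations $c<b$ and $a<d$ to $Q_4$ gives $\mathsf B+\one$, whose down-sets include $T_4$.

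\emph{(3) implies (4).} We use the standard fact that a finite poset with at least two elements and no induced $\mathsf N$ is a disjoint union or an ordinal sum of two nonempty posets \cite{VTL}. By induction we may assume that $J$ is disconnected.

Suppose that two components have at least two elements each. A third component would give $\two+\two+\one$. A connected poset that is not a chain contains $\mathsf V$ or $\Lambda$, which would give $\two+\mathsf V$ or $\two+\Lambda$. So $J$ is a disjoint union of two chains.

Otherwise $J$ has an isolated element $e$, and $J\setminus\{e\}$ contains neither $\two+\two$ nor $\mathsf B$. Let $P$ be a nonempty induced subposet with no isolated element. It omits $e$, and it is connected because it contains no $\two+\two$. Hence $P=P'\oplus P''$ with both parts nonempty. If $P$ had neither a least nor a greatest element, two minimal elements of $P'$ and two maximal elements of $P''$ would form $\mathsf B$. So $J$ is a threshold poset.

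\emph{(4) implies (1).} The down-sets of two disjoint chains form a grid. By Theorems \ref{thm:thr} and \ref{thm:grid}, coins realize every distribution for each summand. We combine the summands by the block-interval construction of \cite{LB}.

The lattice $\Dn(J_1\oplus J_2)$ is the union of the sublattices $\Dn(J_1)$ and $\{J_1\cup s:s\in\Dn(J_2)\}$. Any distribution is a mixture of one distribution on each. Realize these by independent circuits $Z_1,Z_2$, and take a coin $C$ with states $\emptyset$ and $J_1\cup J_2$. Since $Z_1\subseteq Z_2$, the circuit $Z_1\vee(C\wedge Z_2)$ selects $Z_1$ or $Z_2$ according to $C$, and so realizes the mixture. Induction and Corollary \ref{cor:fair} give (1).

Finally, if $J$ has no induced $\two+\two$, every summand in (4) is a threshold poset, and no diodes are used.
\end{IEEEproof}

\begin{corollary}[Several Channels]
A product of finite chains, each with at least two states, has a finite universal switch set for diode circuits if and only if it has at most two factors, or at most one factor with more than two states. The same holds for gate circuits.
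\end{corollary}
\begin{IEEEproof}
Here $J$ is a disjoint union of chains, so the only forbidden poset that can occur is $\two+\two+\one$.
\end{IEEEproof}

Removing states can also destroy universality. The $3\times3$ grid has a finite universal switch set for diode circuits. Deleting the state $(2,0)$ leaves $\Dn(\mathsf N)$, which has none.

\section{Conclusion}
Whether finitely many switch types can approximate every distribution depends on both the order of the states and the wiring. Series-parallel circuits succeed exactly on chains. On finite distributive lattices, diode circuits succeed exactly when five small posets are absent, and reading a switch repeatedly adds no further lattices.

Two questions remain. We have not determined whether diodes can be avoided on grids with at least three states in each coordinate. A positive answer would extend Theorem \ref{thm:main} to undirected relay circuits in full. We have also not classified nondistributive lattices for circuits that may read a switch more than once.

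\end{document}
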